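\documentclass[aps,prl,twocolumn]{revtex4}

\usepackage{amsmath}

\begin{document}

\title{Lower bounds on burstiness in the Barab\'asi model with age-blind selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

In the Barab\'asi model of human dynamics, a list of $L$ tasks gains one task with an independent random priority and executes one task at every step. In any stationary state where all tasks are eventually executed, the mean waiting time is $L$. We ask how small its standard deviation $\sigma$ can be in such a state if the selection protocol is age-blind, meaning that it sees only the unordered priorities in the list. Every age-blind protocol executes a fraction at least $1/L$ of the tasks at once, and has $\sigma\geq0.228L$ when $L$ is large. If raising the priority of one task never helps another, or if $L=2$, then $\sigma^2\geq L(L-1)$, the value for random selection. If instead the protocol distinguishes at most $K$ priority levels, with $1\ll K\ll L$, the infimum of $\sigma$ is asymptotic to $L/\sqrt3$.

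\end{abstract}

\maketitle

The times at which people answer messages or complete chores are highly irregular. Barab\'asi traced this burstiness to the way in which a person chooses from a list of pending tasks \cite{barabasi05}. In his model the list has a fixed length $L$, each task receives a random priority on arrival, and the priorities decide which task is executed. The rule that a real person follows is not known. It is therefore useful to separate the predictions that depend on a particular rule from those that follow from the use of priorities as such.

Most exact work concerns particular rules. V\'azquez solved Barab\'asi's protocol for $L=2$ \cite{vazquez05}. Gabrielli and Caldarelli described the transient of its extremal limit \cite{gabrielli07}, Anteneodo treated longer lists \cite{anteneodo09}, and a version with discrete priorities was solved recently \cite{vazquez26}. Komj\'athy, Simon and V\'ag\'o studied general monotone rules for $L=2$ \cite{komjathy12}. One result applies to all protocols. V\'azquez observed that the mean waiting time cannot exceed $L$, which limits how heavy the tail can be \cite{vazquez05,vazquez06}. Equality is a case of Little's law \cite{little61}, and was proved for Barab\'asi's protocol, away from the extremal limit, in Ref.~\cite{komjathy12}.

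This suggests the opposite question: how regular can the waiting times be? Queueing theory gives an answer when the order of arrival is known. First-come-first-served minimizes the variance \cite{kingman62,vasicek77}, and here it makes every task wait exactly $L$ steps. In the Barab\'asi model, however, the protocol sees priorities and not ages. It can learn about ages only from the traces that its own past choices have left in the list.

In this work we bound what such age-blind protocols can achieve in a stationary state. We show that at least a fraction $1/L$ of the tasks is executed at once. When tasks compete, in a sense that covers the usual priority rules, we prove that random selection is the least bursty protocol for every $L$. Without competition random selection can be beaten on long lists. We find the optimal variance, asymptotically $L^2/3$, when the number of priority levels is large but much smaller than $L$. Finally, an entropy argument shows that no age-blind protocol brings the variance below $0.052L^2$ for large $L$. We do not determine the best constant in this last bound.

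{\it Age-blind protocols:} Let $L\geq2$. At step $t$ a new task, labeled $t$, joins the $L-1$ old tasks left by the previous step. Its priority $x_t$ is independent of the past and has a fixed continuous distribution. After a monotone change of variable this distribution is uniform on $[0,1]$. The $i$-th task of the resulting list ${\bf x}$ is then executed with probability $s_i({\bf x})$. The protocol is {\it age-blind} if permuting the entries of ${\bf x}$ permutes the $s_i$ in the same way. The $s_i$ are otherwise arbitrary measurable probabilities. Barab\'asi's protocol, which takes the highest priority with probability $p$ and a random task otherwise, is an example. All protocols below are age-blind.

By a {\it stationary state} we mean an invariant distribution of the old priorities under which every task is eventually executed. If the $s_i$ are bounded away from zero, as for $p<1$, Doeblin's condition gives exactly one such state. Throughout we consider the process in a stationary state, with $t$ running over all integers. The old priorities then have a symmetric joint density $f$. Indeed, the list eventually consists of tasks that arrived after step $0$, and with probability one no $L-1$ of their priorities fall in a given null set.

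A new task has age $1$, and the waiting time $\tau$ is the age at execution. Let $P_\tau$ be its distribution and $\sigma^2$ its variance. At a given step, the list contains a task of age $a$ with probability $\Pr(\tau\geq a)$, and that task is executed at this step with probability $P_a$. The mean number of tasks of age greater than $n$ is therefore
\begin{equation}
C_n=\sum_{a>n}\Pr(\tau\geq a)=\langle(\tau-n)_+\rangle\ .
\label{Cn}
\end{equation}
In particular $\langle\tau\rangle=C_0=L$ and $C_1=L-1$. Random selection, $s_i=1/L$, gives the geometric distribution
\begin{equation}
P_\tau=\frac1L\left(1-\frac1L\right)^{\tau-1},\qquad \sigma^2=L(L-1)\ .
\label{geom}
\end{equation}

{\it Immediate execution:} We begin with $P_1$, for an arbitrary protocol. Put the $L$ tasks present at some step in random order. Let $I$ be the position of the new task and $J$ that of the executed one, and write ${\bf x}^i$ for the list without its $i$-th entry. The joint density of $({\bf x},I,J)$ is $f({\bf x}^I)s_J({\bf x})/L$. Given ${\bf x}$, the two positions are thus independent, and $I=i$ with probability
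\begin{equation}
\pi_i=\frac{f({\bf x}^i)}{\sum_k f({\bf x}^k)}\ .
\end{equation}
It follows that $P_1=\Pr(I=J)=\langle\pi_J\rangle$. The conditional entropy $h=-\langle\ln\pi_I\rangle$ is at most $\ln L$.

The old tasks before and after the step are ${\bf x}^I$ and ${\bf x}^J$. By stationarity, $\xi=\ln f({\bf x}^I)$ and $\xi'=\ln f({\bf x}^J)$ are almost surely finite and have the same distribution. Truncate both to $[-b,b]$. The difference of the truncated variables has mean zero, and its positive and negative parts increase with $b$. Hence $\langle(\xi'-\xi)_+\rangle=\langle(\xi-\xi')_+\rangle$. Both sides are finite, because
\begin{equation}
\xi'-\xi=\ln\pi_J-\ln\pi_I\leq-\ln\pi_I\ .
\end{equation}
Therefore $\langle\ln\pi_J\rangle=-h$, and Jensen's inequality gives
\begin{equation}
P_1\geq e^{-h}\geq\frac1L\ .
\label{P1}
\end{equation}

Let us examine the case $P_1=1/L$. Then $h=\ln L$, so the $L$ values $f({\bf x}^i)$ coincide almost everywhere. Their common value depends on no coordinate, and hence $f=1$. Stationarity now reads
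\begin{equation}
\int_0^1dx_i\,s_i({\bf x})=\frac1L
\label{balanced}
\end{equation}
almost everywhere. The probability that $n$ prescribed tasks are executed in $n$ consecutive steps is the integral of a product of $n$ selection probabilities. The priority of the first executed task appears only in the first factor, and integrating it out gives $1/L$. Continuing in order of execution we obtain $L^{-n}$, as for random selection. Thus {\it $P_1=1/L$ if and only if the whole distribution is the geometric one} (\ref{geom}). An excess of $P_1$ over $1/L$ was interpreted in Ref.~\cite{vazquez26} as a sign of ordered removal. We see that every departure from (\ref{geom}) produces such an excess.

Equation (\ref{P1}) also constrains the tail. Let $q$ be the probability that the new task is selected, given the old priorities, so that $\langle q\rangle=P_1$. The old tasks all survive $n-1$ further steps with probability $\langle q^{n-1}\rangle$. For $n\geq1$ this implies
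\begin{equation}
C_n\geq(L-1)\langle q^{n-1}\rangle\geq(L-1)L^{1-n}\ ,
\label{nodeadline}
\end{equation}
so no age-blind protocol can guarantee a deadline.

{\it Competing tasks:} Call a protocol {\it competitive} if $s_j$ is a nonincreasing function of $x_i$ whenever $i\neq j$. Barab\'asi's protocol is competitive. So are selection in proportion to a positive increasing function of the priority, selection with probabilities that increase with rank, and selection of the highest priority after adding independent, identically distributed noise.

In a competitive protocol $s_i=1-\sum_{j\neq i}s_j$ is nondecreasing in $x_i$. For $y>x$ we then have
\begin{equation}
s_1(y,x,\ldots)\geq s_1(x,y,\ldots)=s_2(y,x,\ldots)\ ,
\label{order}
\end{equation}
so the higher of two priorities is at least as likely to be selected.

Fix steps $u<v\leq t$, and let $E$ be the event that tasks $u$ and $v$ are both in the list at step $t$. On $E$, let $\Delta$ be the selection probability of $v$ at step $t$ minus that of $u$. We show that $\langle\Delta\,1_E\rangle\geq0$ by an interchange argument, in the spirit of Ref.~\cite{kingman62}.

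Fix the old priorities at step $u$ and the priorities of all arrivals from $u$ to $t$, except $x_u=x$ and $x_v=y$. Prescribe the labels of the tasks executed at steps $u,\ldots,t-1$, none of them being $u$ or $v$. The probability of these executions is a product $A(x)B(x,y)$, where $A$ collects the steps before $v$ and $B$ the remaining ones. Each factor of $A$ is the selection probability of a task other than $u$, so $A$ is nonincreasing. The function $B$ is symmetric because the protocol is age-blind. The function $\Delta(x,y)$ is antisymmetric, and by (\ref{order}) it is nonnegative for $y>x$. The integral of $AB\Delta$ over $x$ and $y$ therefore equals
\begin{equation}
\iint_{x<y}dx\,dy\,[A(x)-A(y)]B(x,y)\Delta(x,y)\geq0\ .
\end{equation}
Summing over the labels and integrating over the other priorities proves the claim.

Now fix $n\geq1$. Let $N$ be the number of tasks of age greater than $n$ at step $t$, and let $S$ be their total selection probability. The sum of $\Delta$ over all pairs made of one such task and one task of age at most $n$ is
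\begin{equation}
N(1-S)-(L-N)S=N-LS\ .
\end{equation}
Its mean is nonnegative, while $\langle N\rangle=C_n$ and $\langle S\rangle=\Pr(\tau>n)$. For every competitive protocol we obtain
\begin{equation}
\langle\,\tau-n\mid\tau>n\,\rangle\geq L\ ,\qquad n\geq0\ .
\label{nwue}
\end{equation}
A task that has already waited has, on average, at least as long ahead of it as a task that has not.

Since $\Pr(\tau>n)=C_n-C_{n+1}$, Eq.~(\ref{nwue}) is equivalent to $C_{n+1}\geq(1-1/L)C_n$. For $L=2$ it holds without competition. In that case the first inequality in (\ref{nodeadline}) is an equality, and $\langle q^n\rangle\geq\langle q\rangle\langle q^{n-1}\rangle\geq\frac12\langle q^{n-1}\rangle$ by (\ref{P1}).

Property (\ref{nwue}) is known in reliability theory as ``new worse than used in expectation,'' and its next consequence is standard \cite{barlow75}. Iteration gives $C_n\geq L(1-1/L)^n$, which is the value of $C_n$ for (\ref{geom}). Every convex function on the positive integers is a linear function plus a nonnegative combination of the functions $(\tau-n)_+$. Hence {\it random selection minimizes the mean of every convex function of $\tau$ among competitive protocols, and among all age-blind protocols when $L=2$}. In both cases
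\begin{equation}
\sigma^2\geq L(L-1)\ ,
\label{comp}
\end{equation}
and a cutoff $P_\tau=O(e^{-\tau/\tau_0})$ requires $1/\tau_0\leq\ln[L/(L-1)]$. As a check, the exact distribution of Ref.~\cite{vazquez05} has $\sigma^2=2(1+p^2)/(1-p^2)\geq2$.

Random selection is the only competitive protocol that attains (\ref{comp}), up to null sets. Indeed, $\sigma^2=2\sum_{n\geq0}C_n-L-L^2$ and $C_2=L-2+P_1$, so equality forces $P_1=1/L$ and hence (\ref{balanced}). The integrand in (\ref{balanced}) is monotone in each of the other priorities while the integral is constant. Thus $s_i$ depends only on $x_i$, and $\sum_is_i=1$ gives $s_i=1/L$.

{\it Finitely many priority levels:} We now drop competition. A protocol has $K$ {\it levels} if $[0,1]$ is divided into $K$ intervals and the $s_i$ depend only on the intervals in which the priorities lie. We may assume $\sigma<\infty$. Let $\lambda_c$ be the probability of level $c$, and let $\mu_c$ and $\sigma_c$ be the mean and the standard deviation of $\tau-1$ for a task of that level. For such a task, let $y$ be the number of later tasks of level $c$ that arrive while it is in the list.

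Condition on the whole history of the levels of the arriving, waiting and executed tasks. Each execution at level $c$ then picks uniformly and independently among the tasks of that level in the list. To be picked at a given execution, a task must have survived all those since its arrival. The probability that the pick is the $(j+1)$-th most recent arrival of level $c$ is therefore nonincreasing in $j$. By stationarity, $\Pr(y=j)$ is nonincreasing too.

A nonincreasing distribution is a mixture of uniform distributions on sets $\{0,\ldots,k\}$, as in Khinchin's theorem \cite{feller}. Thus $\langle y\rangle=\langle k\rangle/2$ and $\langle y^2\rangle\geq\langle k^2\rangle/3\geq\frac43\langle y\rangle^2$. The standard deviation of $y$ is at least $\langle y\rangle/\sqrt3$.

On the other hand, $y$ is a sum of independent Bernoulli variables of mean $\lambda_c$, up to the stopping time $\tau-1$. Wald's identities give $\langle y\rangle=\lambda_c\mu_c$ and
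\begin{equation}
\langle[y-\lambda_c(\tau-1)]^2\rangle=\lambda_c(1-\lambda_c)\mu_c\ .
\end{equation}
By the triangle inequality, $\lambda_c\sigma_c\geq\lambda_c\mu_c/\sqrt3-\sqrt{\lambda_c\mu_c}$. We sum over $c$, using $\sigma\geq\sum_c\lambda_c\sigma_c$, the identity $\sum_c\lambda_c\mu_c=L-1$, and the Cauchy-Schwarz inequality. For every protocol with $K$ levels this yields
\begin{equation}
\sigma\geq\frac{L-1}{\sqrt3}-\sqrt{K(L-1)}\ .
\label{levels}
\end{equation}

We next construct a protocol that approaches this bound. A server that sweeps a circle at constant speed produces uniform waiting times, as is familiar from polling systems \cite{coffman86}. An age-blind protocol cannot remember the position of the sweep, so we store it in two of the tasks.

Take $M\geq4$ {\it ordinary} levels of probability $\alpha$ each and $M$ {\it token} levels of probability $\beta$ each, both families indexed modulo $M$. Set
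\begin{equation}
M(\alpha+\beta)=1\ ,\qquad\frac\alpha\beta=\frac{2(1+\epsilon)L}{M(M-1)}\ ,
\end{equation}
with $\epsilon=M^{-1/3}$. We let $L,M\to\infty$ with $M^2=o(L)$, so that $M/\beta=[2+o(1)]L$.

The old tasks will include exactly two tokens, with consecutive indices $k-1$ and $k$. We then say that the {\it hand} points to $k$. The protocol is as follows.

(i) If these are the only tokens in the list, execute a random task from the first nonempty ordinary level in the order $k,k+1,\ldots$

(ii) If there is a third token and the three indices are consecutive, execute the first of the three. If they are not, execute a token whose removal leaves two consecutive indices, breaking ties at random.

On any other list select at random. These rules depend only on the levels present, and they preserve the stated form of the old tasks. The hand advances exactly when token $k+1$ arrives, which has probability $\beta$ at each step. Measured relative to the hand, the levels of successive arrivals are independent and identically distributed. The occupation numbers of the levels form a finite Markov chain. We take an invariant distribution on states of the stated form, with priorities independent and uniform within their levels.

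Fix an ordinary level $k$. A {\it turn} runs from one departure of the hand from $k$ to the next. While the hand points to $k+1+j$, with $0\leq j<M$, call the ordinary levels $k+1,\ldots,k+j$ {\it passed} and the others {\it due}. Let $Y$ be the number of tasks that arrive at passed levels during the turn. We claim that level $k$ is empty at the end of the turn whenever $Y\geq L$.

By rule (i), a due task is executed whenever an ordinary task arrives and the list contains a due one. The number of old due tasks therefore never increases during the turn. Suppose that level $k$, which is always due, is nonempty at the end. Then this number was positive throughout, and no task was executed from a passed level. All $Y$ tasks are still in the list, so $Y<L$. This proves the claim.

The variable $Y$ is a sum of independent geometric variables with means $j\alpha/\beta$, $0\leq j<M$. Its mean is $(1+\epsilon)L$, and its variance is at most $\langle Y\rangle(1+M\alpha/\beta)=O(L^2/M)$. By Chebyshev's inequality a turn {\it fails}, meaning $Y<L$, with probability $\delta=O(M^{-1/3})$. Different turns fail independently.

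Consider an ordinary task that has just arrived. The number $i$ of advances needed to end the current turn of its level is uniform on $\{1,\ldots,M\}$. The time $V$ that they take satisfies
\begin{equation}
\langle V^2\rangle\leq\frac{\langle i(i+1)\rangle}{\beta^2}=\frac{(M+1)(M+2)}{3\beta^2}\ .
\end{equation}
The current turn fails with probability at most $\delta$. To see this, omit from $Y$ the arrivals since the last advance, including the present one. What remains has the same distribution as in a full turn.

The task can be present in the $n$-th subsequent turn only if the $n$ preceding turns all fail. This event has probability at most $\delta^n$ and is independent of the duration $D$ of that turn, for which $\langle D^2\rangle=O(L^2)$. Minkowski's inequality gives
\begin{equation}
\langle\tau^2\rangle^{1/2}\leq\langle V^2\rangle^{1/2}+\langle D^2\rangle^{1/2}\sum_{n\geq1}\delta^{n/2}
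\end{equation}
for ordinary tasks, so their mean square waiting time is at most $[\frac43+o(1)]L^2$. A token leaves within two further advances, and its mean square waiting time is $O(\beta^{-2})=o(L^2)$. Every task is thus executed, so $\langle\tau\rangle=L$ and $\sigma^2\leq[\frac13+o(1)]L^2$.

Choose $M=\lfloor\min(K/2,L^{1/3})\rfloor$ and compare with (\ref{levels}). Taking the infimum over all protocols with at most $K$ levels and their stationary states, we conclude that
\begin{equation}
\frac{\inf\sigma}{L}\to\frac1{\sqrt3}\qquad\mbox{as }K\to\infty,\ \frac KL\to0\ .
\label{sharp}
\end{equation}
In particular, (\ref{nwue}) and (\ref{comp}) are false for long lists if competition is not assumed.

{\it Arbitrary protocols:} Real-valued priorities might store much more than the position of one hand. To limit this we bound the information that any list can carry about the ages of its tasks.

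Put the tasks present at step $0$ in random order. Let ${\bf x}$ be their priorities, ${\bf a}$ their ages and ${\bf r}$ their residual times, so that task $i$ has waiting time $a_i+r_i$. For a fixed vector ${\bf a}$ of distinct ages, the tasks that arrived at steps $1-a_i$ have independent uniform priorities. If they form the list, they are put in the required order with probability $1/L!$. Hence
\begin{equation}
\Pr({\bf a},d{\bf x})\leq\frac{d{\bf x}}{L!}\ .
\end{equation}
Given ${\bf x}$, the vector ${\bf r}$ is independent of ${\bf a}$, because the protocol is age-blind. If $Q({\bf a}|{\bf r})$ denotes the conditional distribution of the ages, then
\begin{equation}
\langle Q({\bf a}|{\bf r})\rangle\leq\int\frac{d{\bf x}}{L!}\sum_{\bf r}\Pr({\bf r}|{\bf x})\sum_{\bf a}Q({\bf a}|{\bf r})=\frac1{L!}\ .
\end{equation}
By Jensen's inequality the conditional entropy satisfies
\begin{equation}
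H({\bf a}|{\bf r})\geq\ln L!\geq L\ln L-L\ .
\label{entropy}
\end{equation}
Nearly constant waiting times would allow ${\bf a}$ to be predicted from ${\bf r}$, contradicting (\ref{entropy}). We quantify this by the method of types \cite{cover}. We may assume $\sigma\leq L$, and all error terms below are then uniform in the protocol.

Let $m=\lceil L^{7/8}\rceil$ and $\ell=L/m$. Round $\tau/m$ at random to an adjacent integer $T$, without bias. Then
\begin{equation}
w_n\equiv\Pr(T=n)=\sum_\tau P_\tau\left(1-\left|\frac\tau m-n\right|\right)_+ ,
\end{equation}
$\langle T\rangle=\ell$, and $\langle T^2\rangle=\ell^2(1+\sigma^2/L^2)+O(1)$. Put $G_n=\Pr(T\geq n)$. The series below converge because $\langle T^2\rangle$ is finite.

For $j\geq1$ and $k\geq0$, let $N_{jk}$ be the number of tasks with $\lceil a_i/m\rceil=j$ and $\lfloor r_i/m\rfloor=k$. A task with age $a$ and residual time $r$ is present with probability $P_{a+r}$. Summing over a block gives $\langle N_{jk}\rangle=mw_{j+k}$. The row sums $N_{j\cdot}$ have mean $mG_j$, and the column sums $N_{\cdot k}$ have mean $mG_{k+1}$.

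The array $(N_{jk})$ carries little entropy. Comparing with a geometric distribution of any mean $\nu>0$ shows that
\begin{equation}
H(N_{jk})\leq\ln(1+\nu)+\langle N_{jk}\rangle\ln(1+1/\nu)\ .
\end{equation}
Take $\nu=(b/n)^3$ with $n=j+k$ and $b=L^{1/4}$, and use $\ln(1+z^3)\leq3z$. Each $n$ occurs for $n$ pairs $(j,k)$, so
\begin{equation}
\sum_{jk}H(N_{jk})\leq2b^3+\frac{3m\langle T^2\rangle}{b}=O(m)\ .
\label{HN}
\end{equation}

Given ${\bf r}$ and the array, we specify ${\bf a}$ by assigning the tasks to age blocks and then giving them distinct ages within each block. The number of possibilities is at most
\begin{equation}
\prod_k\frac{N_{\cdot k}!}{\prod_jN_{jk}!}\ \times\ \prod_j\frac{m!}{(m-N_{j\cdot})!}\ .
\label{count}
\end{equation}
By the multinomial theorem, the first product is at most $\prod_{jk}(G_{k+1}/w_{j+k})^{N_{jk}}$. Its mean logarithm is therefore at most
\begin{equation}
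m\sum_{n\geq1}\left(G_n\ln G_n-nw_n\ln w_n\right).
\label{first}
\end{equation}
For the second product we use
\begin{align}
\ln\frac{m!}{(m-N)!}&\leq\int_{m-N}^mdz\,\ln(z+1)\nonumber\\
&\leq\int_{m-N}^mdz\,\ln z+\frac Nm[1+\ln(m+1)]\ .
\end{align}
The last step holds because $\ln(1+1/z)$ is decreasing and its integral over $[0,m]$ is at most $1+\ln(m+1)$. The right side is concave in $N$. The mean logarithm of the second product is thus at most
\begin{equation}
L\ln m-L-m\sum_{n\geq1}(1-G_n)\ln(1-G_n)+O(m)\ .
\label{second}
\end{equation}

The sum of (\ref{HN}), (\ref{first}) and (\ref{second}) bounds $H({\bf a}|{\bf r})$ from above. Comparing with (\ref{entropy}) and dividing by $m$, we find
\begin{equation}
\ell\ln\ell-O(1)\leq\sum_{n\geq1}\left[g(G_n)-nw_n\ln w_n\right],
\label{master}
\end{equation}
where $g(v)=v\ln v-(1-v)\ln(1-v)$ and $g'(v)=\ln[e^2v(1-v)]$.

It remains to extract the variance. Let $Z$ be $T$ plus an independent uniform variable on $[0,1]$. The function $G(z)=\Pr(Z>z)$ interpolates linearly between the $G_n$. Summation by parts gives
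\begin{equation}
\sum_{n\geq1}g(G_n)=\sum_{n\geq1}n\int_{G_{n+1}}^{G_n}dv\,g'(v)=\langle Tg'(G(Z))\rangle\ .
\end{equation}
The right side of (\ref{master}) is then $\langle T\ln\Phi\rangle$, with $\Phi=e^2G(Z)[1-G(Z)]/w_T$. By Jensen's inequality with weight $T/\ell$, it is at most $\ell\ln(\langle T\Phi\rangle/\ell)$. Since $Z$ has density $w_T$ and $T\leq Z$,
\begin{equation}
[1-o(1)]\ell^2\leq\langle T\Phi\rangle\leq e^2\int_0^\infty dz\,zG(1-G)\ .
\end{equation}
Integration by parts turns the integral into $\frac12\langle Z^2W\rangle$, where $W=1-2G(Z)$ is uniform on $[-1,1]$. The Cauchy-Schwarz inequality gives
\begin{equation}
\langle(3-W)Z^2\rangle\geq\frac{\langle Z\rangle^2}{\langle(3-W)^{-1}\rangle}\geq\frac{2\ell^2}{\ln2}\ .
\end{equation}
Adding the two estimates bounds $3\langle Z^2\rangle$ from below, and $\langle Z^2\rangle=\ell^2(1+\sigma^2/L^2)+O(\ell)$. Uniformly over all age-blind protocols and their stationary states, we arrive at
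\begin{equation}
\frac{\sigma^2}{L^2}\geq\frac23\left(\frac1{e^2}+\frac1{\ln2}\right)-1-o(1)\ .
\label{floor}
\end{equation}
The constant equals $0.05202\ldots$, so $\sigma\geq0.228L$ for all sufficiently large $L$. For the remaining values of $L$, Eq.~(\ref{P1}) gives $\sigma^2\geq(L-1)^2/L$. The ratio $\sigma/\langle\tau\rangle$ is therefore bounded below by a positive constant that depends neither on the protocol nor on $L$.

These results can be expressed through the burstiness parameter $(\sigma-\langle\tau\rangle)/(\sigma+\langle\tau\rangle)$ of Ref.~\cite{goh08}. For long lists its infimum tends to $0$ over competitive protocols, and to $\sqrt3-2\approx-0.27$ over protocols with $1\ll K\ll L$ levels. It stays above $-0.63$ for every age-blind protocol. The bounds contain no adjustable parameter, so they provide tests of the model when waiting times are counted in executed tasks. For a stationary list of fixed length with independent priorities, a violation of (\ref{nwue}) excludes all competitive protocols at once. A violation of (\ref{P1}) shows that selection uses something besides the priorities assigned on arrival, as in models with aging \cite{blanchard07,jo12}.

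Two questions remain open. The best asymptotic constant in $\sigma\geq cL$ for unrestricted age-blind protocols lies between $0.228$ and $1/\sqrt3\approx0.577$. By (\ref{levels}), a protocol that improves on the upper value needs a number of levels at least proportional to $L$. We also do not know the shortest list on which random selection can be beaten, except that it has at least three tasks.

\end{document}
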